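\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\id}{\mathbf 1}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\cP}{\mathcal P}

\title{\large\bfseries One bit of feedback removes the critical rate in quantum state merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reliability function of a coding task is usually known only on one side of a critical rate, where the random coding and sphere-packing bounds meet.
We determine the reliability function of quantum state merging under two-way LOCC for every finite-dimensional state and every net entanglement rate except a single threshold value.
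It equals the sphere-packing exponent, and it is attained by protocols in which Bob sends Alice just \emph{one classical bit}, whatever the blocklength.
Below the threshold these protocols make no error at all.
Hence the zero-error entanglement cost of merging, when entanglement may be borrowed, is the conditional Petz R\'enyi entropy of order zero.

The proof works in the picture dual to error correction, that of privacy amplification.
Hashing decouples Alice from the reference up to a small \emph{relative} error, and a binary measurement by Bob turns this into exact decoupling.
The same method gives two more reliability functions, again apart from one threshold rate: that of LOCC entanglement distillation from maximally correlated states, with no borrowed entanglement, and that of the forward communication cost of entanglement-assisted merging when backward communication is free.
For some states no one-way protocol yields even one perfect ebit, while one bit of feedback achieves the full distillable entanglement with zero error.
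\end{abstract}

\section{Introduction}
Renes~\cite{renes}, and independently Li and Yang~\cite{liyang}, proved the random coding bound for classical-quantum channels.
It meets Dalai's sphere-packing bound~\cite{dalai} above a critical rate.
Renes's proof passes through the duality between data compression with quantum side information and privacy amplification.
It inherits the critical rate from Hayashi's bound for the latter task~\cite{hayashi}, whose parameter $s$ is confined to $[0,1]$.
The converses for the two tasks~\cite{chdh,lyh} allow every $s\geq0$, and the gap is attributed in~\cite{renes,lyh} to the combinatorics of codes.

Both tasks are aspects of one coherent task, quantum state merging~\cite{how}.
Alice, Bob and a reference $C$ share copies of a pure state $\psi_{ABC}$.
Alice must transfer her part to Bob by local operations and classical communication (LOCC), while they gain entanglement at a net rate $R$, which may be negative.
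The two familiar exponents are now
\begin{equation}
\label{eq:two}
E_{\mathrm r}(R)=\max_{s\in[0,1]}s\big(\widetilde H^\downarrow_{1+s}(A|C)_\psi-R\big)\,,\qquad
\Esp(R)=\sup_{s\geq0}\,s\big(\widetilde H^\downarrow_{1+s}(A|C)_\psi-R\big)\,.
\end{equation}
Berta, Cheng and Yao~\cite{bcy} showed that $E_{\mathrm r}$ is achievable and is the reliability function up to the critical rate, where the two separate.
Li and Yao~\cite{liyao} obtained a result of the same shape for the communication cost of merging.

In this paper we show that the critical rate disappears as soon as Bob may send one bit to Alice.
The reliability function is then $\Esp(R)$ for all $R$ other than the threshold $R_\infty$ below which $\Esp$ is infinite, and no further interaction improves it.
For $R<R_\infty$, merging can be done perfectly.
These results concern interactive protocols.
The one-way problem at low rates, which includes the search for good classical linear codes, is not settled here.

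The argument starts on the privacy amplification side of the duality.
There the restriction $s\leq1$ comes from bounding an average error by second moments.
The operator Chernoff bound~\cite{aw} has no such restriction.
After smoothing at the sphere-packing exponent, it shows that hashing brings the state of Alice and $C$ within a factor $1\pm\theta$ of the ideal state, in the operator order.
Its use for erasing correlations goes back to~\cite{dw,gpw}.
On its own this is useless for large deviations, because making $\theta$ exponentially small costs rate.
Our main observation is that a polynomially small $\theta$ is enough.
The residual correlation splits into two pieces, each of which Alice can remove \emph{exactly}, though by incompatible measurements.
Bob holds the purification, so he can steer the state to one piece or the other and tell Alice which.

Classically it has long been understood that interaction can resolve the ambiguity left by list decoding~\cite{shannon,elias,orlitsky}.
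Duan, Severini and Winter~\cite{dsw} studied zero-error communication with quantum feedback in a similar spirit.
For a general state $\psi$, however, there is no list of candidate errors to resolve.
A single bit would also be of no use classically, since Alice could send her replies to both possible questions.
Yamasaki and Murao~\cite{ym1,ym2} gave one-shot bounds for exact merging and an example in which backward communication helps.
When $C$ is trivial, our formula reduces to the exponent of entanglement concentration~\cite{hkmmw}.

Section~\ref{sec:setup} fixes notation and lists the elementary moves from which the protocols are built.
Section~\ref{sec:main} proves the main theorem from a one-shot lemma on exact merging, which is established in Section~\ref{sec:exact}.
Section~\ref{sec:more} treats entanglement distillation, the need for feedback, and the communication cost.

\section{Mathematical setup}
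\label{sec:setup}
\subsection{Entropies}
All systems are finite-dimensional, $\log$ has base two, and $\pi_A=\id_A/|A|$.
We write $\rho_{AC}$ for the marginal of $\psi_{ABC}$, and restrict $A$ and $C$ to the supports of their marginals when convenient.
The fidelity is $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$.
For $\alpha>1$ let
\begin{equation}
\widetilde Q_\alpha(\rho,\sigma)=\tr\big[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\big]\,,\qquad
\widetilde D_\alpha(\rho,\sigma)=\tfrac1{\alpha-1}\log\widetilde Q_\alpha(\rho,\sigma)\,.
\end{equation}
The divergence $\widetilde D_\alpha$ is additive, increasing in $\alpha$, and obeys data processing.
We use
\begin{equation}
\widetilde H^\downarrow_\alpha(A|C)=-\widetilde D_\alpha(\rho_{AC},\id_A\otimes\rho_C)\,,\qquad
\widetilde I_\alpha(C{:}A)=\min_{\tau_A}\widetilde D_\alpha(\rho_{AC},\tau_A\otimes\rho_C)\,,
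\end{equation}
where the minimum is over states.
As $\alpha\to1$ these become $H(A|C)$ and $I(C{:}A)$.
The threshold rate is
\begin{equation}
R_\infty=\widetilde H^\downarrow_\infty(A|C)=-\log\min\{\lambda:\rho_{AC}\leq\lambda\,\id_A\otimes\rho_C\}\,.
\end{equation}
Entropy duality~\cite{tbh} states that $\widetilde H^\downarrow_{1/\alpha}(A|C)=-\bar H^\uparrow_\alpha(A|B)$, where $\bar H^\uparrow_\alpha$ is the optimized conditional Petz entropy.
With $\Pi_{AB}$ the projector onto the support of $\psi_{AB}$, it gives
\begin{equation}
\Esp(R)=\sup_{\alpha\in(0,1]}\tfrac{1-\alpha}{\alpha}\big({-R}-\bar H^\uparrow_\alpha(A|B)\big)\,,\qquad
-R_\infty=\bar H_0^\uparrow(A|B)=\log\|\tr_A\Pi_{AB}\|_\infty\,.
\end{equation}
The first expression has the form of the sphere-packing bound for compression~\cite{chdh}, with the entanglement cost $-R$ as the rate.

We need one result on smoothing. Define
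\begin{equation}
\delta_n(R)=\min\big\{1-F(\rho_{AC}^{\otimes n},\tilde\rho)^2:\ 0\leq\tilde\rho\leq2^{-nR}\,\id\otimes\rho_C^{\otimes n},\ \tr\tilde\rho\leq1\big\}\,.
\end{equation}
Li, Yao and Hayashi~\cite[Theorem 1]{lyh} proved that, for $R>R_\infty$,
\begin{equation}
\label{eq:lyh}
\lim_{n\to\infty}-\tfrac1n\log\delta_n(R)=\Esp(R)\,.
\end{equation}

\subsection{Merging protocols}
Let $\Phi_K$ be a maximally entangled state of rank $K$.
A \emph{merging protocol} is an LOCC operation, with finitely many messages in either direction, applied to $\psi_{ABC}\otimes\Phi_L$.
Its target is $\psi_{A'BC}\otimes\Phi_K$, where $A'\simeq A$ belongs to Bob.
Its \emph{yield} is $\log(K/L)$.
Its \emph{error} $\eps$ is one minus the squared fidelity of the output with the target, so exponents for the purified distance are half of ours.
A \emph{one-bit protocol} has three messages: one from Alice, then a single bit from Bob, then one more from Alice.

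Let $\eps_n(R)$ be the infimum of the error over all protocols for $\psi^{\otimes n}$ with yield at least $nR$. The reliability function is
\begin{equation}
E(\psi,R)=\lim_{n\to\infty}-\tfrac1n\log\eps_n(R)\,.
\end{equation}

\subsection{Operations in the dual picture}
\label{sec:moves}
Every measurement in our protocols has one Kraus operator per outcome, so the global state stays pure.
By Uhlmann's theorem it is determined, up to an isometry of Bob's, by its marginal $\omega$ on Alice's systems and $C$.
We therefore track only $\omega$, and use the following four facts.

\emph{Finishing.}
If Alice holds only a system $D$ and $\omega=\pi_D\otimes\rho_C$, then an isometry of Bob's produces $\psi_{A'BC}\otimes\Phi_{|D|}$.

\emph{Erasing.}
Suppose $\omega$ is block diagonal in a basis of Alice's register $S$.
She measures $S$ in the Fourier conjugate basis and sends the result.
Every outcome leaves the marginal $\tr_S\omega$.
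This costs $\lceil\log|S|\rceil$ bits.

\emph{Steering}~\cite{hjw}.
If $\omega=\omega_0+\omega_1$ with $\omega_b\geq0$, then Bob has a binary measurement whose outcome $b$ leaves the unnormalized marginal $\omega_b$.
Indeed, if $\ket{\chi_b}$ purifies $\omega_b$, then $\sum_b\ket b\ket{\chi_b}$ purifies $\omega$. Bob can prepare this state and measure $b$.

\emph{Perturbing.}
Suppose $F(\rho_{AC},\rho'_{AC})\geq1-q$, and a protocol merges a purification $\psi'$ of $\rho'$ with zero error.
After enlarging $B$ and applying isometries on Bob's side, we may assume $|\braket{\psi|\psi'}|\geq1-q$.
The purified distance between $\psi$ and $\psi'$ is then at most $\sqrt{2q}$.
By the triangle inequality, the same protocol merges $\psi$ with error at most $8q$.

\section{Main result: The reliability function of state merging}
\label{sec:main}
\begin{theorem}
\label{thm:main}
For every finite-dimensional pure state $\psi_{ABC}$ and every real $R\neq R_\infty$,
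\begin{equation}
E(\psi,R)=\sup_{s\geq0}\,s\big(\widetilde H^\downarrow_{1+s}(A|C)_\psi-R\big)\,,
\end{equation}
and this exponent is attained by one-bit protocols.
For $R<R_\infty$ and all large $n$, some one-bit protocol with yield at least $nR$ has zero error.
No zero-error protocol for $\psi^{\otimes n}$ has yield larger than $nR_\infty$.
\end{theorem}

\begin{proof}
The proof rests on three one-shot statements. The first carries the main idea and is proven in the next section.

\begin{lemma}
\label{lem:exact}
There is a universal constant $c$ such that the following holds with $\Gamma=c\,(1+\log|A||C|)^4$. Suppose $\rho_{AC}\leq\lambda\,\id_A\otimes\rho_C$.
\begin{enumerate}
\item[(a)] Some one-bit protocol merges $\psi_{ABC}$ with zero error and $K/L\geq1/(\lambda\Gamma)$. Alice sends at most $\log(|A|\lambda\Gamma)$ bits.
\item[(b)] If $\rho_{AC}$ is classical on $A$ and $\lambda\Gamma\leq1$, some one-bit protocol merges $\psi_{ABC}$ with zero error, $L=1$ and $K\geq1/(\lambda\Gamma)$.
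\end{enumerate}
\end{lemma}

The second provides a nearby state to which Lemma~\ref{lem:exact} applies. Note that the bound involves the marginal of the new state itself, and that $s$ is unrestricted.

\begin{lemma}
\label{lem:smooth}
Let $\tau_A>0$ and $\lambda\geq1/\tr\tau_A$, and let $v$ be the number of distinct eigenvalues of $\tau_A\otimes\rho_C$. There is a state $\rho'_{AC}$ such that, for all $s>0$,
\begin{equation}
\rho'_{AC}\leq4v\lambda\,\tau_A\otimes\rho'_C\,,\qquad
F(\rho_{AC},\rho'_{AC})\geq1-\lambda^{-s}\,\widetilde Q_{1+s}(\rho_{AC},\tau_A\otimes\rho_C)\,.
\end{equation}
If $\rho$ is classical on $A$ and $\tau_A=\id_A$, then $\rho'$ is classical on $A$.
\end{lemma}

The third is a converse which allows arbitrary interaction.

\begin{lemma}
\label{lem:converse}
If a merging protocol has ranks $L,K$ and error $\eps$, then there is $\tilde\rho\geq0$ with $\tr\tilde\rho\leq1$ such that $\tilde\rho\leq\frac LK\,\id_A\otimes\rho_C$ and $F(\rho_{AC},\tilde\rho)\geq1-\eps$.
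\end{lemma}

These two lemmas are proven in Appendices~\ref{app:smooth} and~\ref{app:converse}.
We apply all three to $n$ copies, for which $\Gamma=O(n^4)$.

Begin with achievability.
For $R\geq H(A|C)$ we have $\Esp(R)=0$ and there is nothing to show, so let $R<H(A|C)\leq\log|A|$.
Use Lemma~\ref{lem:smooth} with $\tau=\id$, so that $v\leq(n+1)^{|C|}$, and with $\lambda=2^{-nR}/(4v\Gamma)$.
This exceeds $|A|^{-n}$ for large $n$.
The resulting state obeys $\rho'\leq2^{-nR}\,\Gamma^{-1}\,\id\otimes\rho'_{C^n}$.
By Lemma~\ref{lem:exact}(a), its purification can be merged perfectly by a one-bit protocol with yield at least $nR$.
Perturbing, we find that the error of this protocol on $\psi^{\otimes n}$ satisfies
\begin{equation}
\label{eq:achieve}
\eps\leq8\,(4v\Gamma)^s\,2^{-ns(\widetilde H^\downarrow_{1+s}(A|C)-R)}\qquad\text{for every }s>0\,.
\end{equation}
For fixed $s$ the prefactor is polynomial in $n$. Letting $n\to\infty$ and then optimizing over $s$ shows that $\Esp(R)$ is achievable.

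For $R<R_\infty$ no smoothing is needed.
Lemma~\ref{lem:exact}(a), applied to $\rho^{\otimes n}$ with $\lambda=2^{-nR_\infty}$, gives zero error and yield at least $nR_\infty-O(\log n)$.
In this range both sides of the claimed formula are infinite.

For the converse, Lemma~\ref{lem:converse} gives $\delta_n(R)\leq1-(1-\eps_n(R))^2\leq2\eps_n(R)$.
By \eqref{eq:lyh}, the exponent is at most $\Esp(R)$ for $R>R_\infty$.
Finally, if the error is zero then the operator $\tilde\rho$ of Lemma~\ref{lem:converse} must equal $\rho^{\otimes n}$, whence $K/L\leq2^{nR_\infty}$.
\end{proof}

Thus the asymptotic zero-error entanglement cost of merging is $\bar H_0^\uparrow(A|B)=\log\|\tr_A\Pi_{AB}\|_\infty$.
Since merging also distills entanglement, we obtain a zero-error hashing inequality.
Whenever $\|\tr_A\Pi_{AB}\|_\infty<1$, a mixed state with support $\Pi_{AB}$ yields perfect ebits, with certainty, at any net rate below $-\log\|\tr_A\Pi_{AB}\|_\infty$.
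A zero-error protocol can be repeated on its own output entanglement, so for this purpose the number of borrowed ebits need not grow with $n$.

\section{Exact one-shot merging}
\label{sec:exact}
We now prove Lemma~\ref{lem:exact}. The first step shows how one bit converts a small relative error into no error.

\begin{lemma}
\label{lem:bit}
Let Alice hold a system $D$ of $k$ qubits and a register $S$ of dimension $m\geq2k+1$.
Suppose the marginal $\omega_{SDC}$ is block diagonal in a basis of $S$ and satisfies
\begin{equation}
\label{eq:relative}
(1-\theta)\,\pi_{SD}\otimes\omega_C\leq\omega_{SDC}\leq(1+\theta)\,\pi_{SD}\otimes\omega_C\,,\qquad\theta=\tfrac1{m+2}\,.
\end{equation}
Then one bit from Bob, followed by $\lceil\log m\rceil$ bits from Alice, produces the marginal $\pi_D\otimes\omega_C$ exactly.
\end{lemma}

\begin{proof}
Put $\sigma=\pi_D\otimes\omega_C$ and write $\omega=\pi_S\otimes\sigma+x$.
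The operator $y=\tr_Sx$ satisfies $\pm y\leq\theta\sigma$ and $\tr_Dy=0$.

Label the basis of $S$ by $a=0,\dots,m-1$.
Let $V_1,\dots,V_{2k}$ be the Pauli operators $X_1,Z_1,\dots,X_k,Z_k$ on $D$, and let $V_a=\id$ for all other $a$.
With $\cP_a[z]=\frac12(z+V_azV_a)$, define
\begin{equation}
y_a=(\mathrm{id}-\cP_a)\circ\cP_{a-1}\circ\dots\circ\cP_1[y]\,,\qquad a=1,\dots,2k\,.
\end{equation}
The composition of all the $\cP_a$ completely depolarizes $D$, so it annihilates $y$ and the sum of the $y_a$ telescopes.
Moreover $(\mathrm{id}-\cP_a)[z]=\frac12(z-V_azV_a)$, and conjugation by $V_a$ fixes $\sigma$. Therefore
\begin{equation}
\label{eq:ya}
\sum_{a=1}^{2k}y_a=y\,,\qquad V_ay_aV_a=-y_a\,,\qquad\pm y_a\leq\theta\sigma\,.
\end{equation}
Now set
\begin{equation}
x_1=\tfrac12\Big(\ketbra0_S\otimes y+\sum_{a=1}^{2k}\ketbra a_S\otimes y_a\Big)\,,\qquad x_0=x-x_1\,,\qquad\omega_b=\tfrac12\,\pi_S\otimes\sigma+x_b\,.
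\end{equation}
Clearly $\omega=\omega_0+\omega_1$, and both terms are block diagonal in $S$.
By \eqref{eq:ya} we have $\pm x_1\leq\frac{m\theta}2\,\pi_S\otimes\sigma$.
Hence $\pm x_0\leq(1+\frac m2)\theta\,\pi_S\otimes\sigma=\frac12\pi_S\otimes\sigma$, and both $\omega_b$ are positive.

Let $U=\sum_a\ketbra a_S\otimes V_a$. Again by \eqref{eq:ya},
\begin{equation}
\tr_Sx_0=y-\tfrac12(y+y)=0\,,\qquad\tr_S[Ux_1U^*]=\tfrac12(y-y)=0\,.
\end{equation}
The protocol is now immediate.
Bob steers to $\omega_b$ and sends $b$.
Alice applies $U^b$, which preserves block diagonality, and erases $S$.
For either value of $b$ the normalized marginal is $\sigma$.
\end{proof}

It remains to reach condition \eqref{eq:relative} by forward communication.
We use the operator Chernoff bound in the following form~\cite[Theorem 1.1]{tropp}.
If $G_i$ are independent random $d\times d$ matrices with $0\leq G_i\leq\beta\id$ and $\sum_i\mathbb EG_i=\id$, then for $\theta\in(0,1)$,
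\begin{equation}
\Pr\Big[\big\|\textstyle\sum_iG_i-\id\big\|_\infty\geq\theta\Big]\leq2d\,e^{-\theta^2/3\beta}\,.
\end{equation}
In particular, some realization has $\|\sum_iG_i-\id\|_\infty\leq\theta$ whenever
\begin{equation}
\label{eq:chernoff}
3\beta\,\theta^{-2}\ln(4d)\leq1\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $J=\rho_C^{-1/2}\rho_{AC}\,\rho_C^{-1/2}$.
Then $0\leq J\leq\lambda\id$ and $\tr_AJ=\id_C$, which forces $\lambda|A|\geq1$.

(a) Embed $A$ in a system $D$ of $k=\lceil\log|A|\rceil$ qubits. Put $m=2k+1$, $\theta=1/(m+2)$, and
\begin{equation}
T=\big\lceil3\cdot2^k\lambda\,\theta^{-2}\ln(4\cdot2^k|C|)\big\rceil\,.
\end{equation}
For independent uniformly random Pauli operators $W_1,\dots,W_T$ on $D$, let $G_t=2^kW_tJW_t^*/T$.
Their expectations sum to $\id_D\otimes\tr_AJ=\id$, and \eqref{eq:chernoff} holds with $\beta=2^k\lambda/T$.
So we can fix the $W_t$ such that
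\begin{equation}
(1-\theta)\,\pi_D\otimes\rho_C\leq\frac1T\sum_tW_t\,\rho_{DC}\,W_t^*\leq(1+\theta)\,\pi_D\otimes\rho_C\,.
\end{equation}

The parties borrow $\Phi_T\otimes\Phi_m$.
Alice applies $W_t$ to $D$, controlled on her half of $\Phi_T$, and then erases that half.
This is allowed because the marginal is block diagonal in $t$.
It leaves the average above as the marginal on $DC$, and does not change $\rho_C$.
Taking $S$ to be her half of $\Phi_m$, the hypotheses of Lemma~\ref{lem:bit} are met, after which Bob can finish.

Here $K=2^k$ and $L=Tm$, and Alice sends at most $\log(4Tm)$ bits.
Since $2^k\lambda\geq1$, we have $Tm\leq4\cdot2^k\lambda\,m(m+2)^2\ln(4\cdot2^k|C|)$.
Together with $2^k<2|A|$, this gives both claims for a suitable $c$.

(b) Write $\rho_{AC}=\sum_z\ketbra z\otimes\rho_z$ and $J=\sum_z\ketbra z\otimes J_z$.
Put $m=2\lceil\log|A|\rceil+1$ and $\theta=1/(m+2)$.
Let $k$ be the largest integer with
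\begin{equation}
3m2^k\lambda\,\theta^{-2}\ln(4|A||C|)\leq1\,.
\end{equation}
For a suitable $c$ we have $2^k\geq1/(\lambda\Gamma)\geq1$.
Also $m2^k\leq1/\lambda\leq|A|$, so $m\geq2k+1$.

Let $f$ be a uniformly random function from the values $z$ to the computational basis of $SD$, and let $G_z=m2^k\ketbra{f(z)}\otimes J_z$.
The expectations sum to $\id$, and \eqref{eq:chernoff} holds with $\beta=m2^k\lambda$.
So we can fix $f$ such that $\omega=\sum_z\ketbra{f(z)}\otimes\rho_z$ satisfies \eqref{eq:relative}.

Alice computes $f(z)$ coherently into $SD$ and erases $A$.
The marginal is then $\omega$, which is block diagonal in $S$ and has $\omega_C=\rho_C$.
Lemma~\ref{lem:bit} completes the protocol, with $K=2^k$ and $L=1$.
\end{proof}

\section{Entanglement distillation and communication cost}
\label{sec:more}
\subsection{Maximally correlated states}
In entanglement distillation the target is $\Phi_K$ alone, and the error is measured with respect to it.
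A state $\psi_{AB}$ is maximally correlated if it has a purification $\sum_z\sqrt{p_z}\ket z_A\ket z_B\ket{u_z}_C$.
Its distillation exponent was found in~\cite{bcy} for rates above the critical rate.

\begin{theorem}
\label{thm:distill}
Let $\psi_{AB}$ be maximally correlated, and let $R>0$ with $R\neq R_\infty$.
The reliability function of LOCC entanglement distillation at rate $R$ is $\Esp(R)$.
It is attained by one-bit protocols which borrow no entanglement, and borrowing does not improve it.
The supremum of the zero-error rates is $R_\infty$.
\end{theorem}

\begin{proof}
The state $\rho_{AC}$ is classical on $A$.
So the achievability proof of Theorem~\ref{thm:main} applies with part (b) of Lemma~\ref{lem:exact} in place of part (a).
The condition $\lambda\Gamma\leq1$ holds because the rate is positive.

For the converse, it suffices to show that the conclusion of Lemma~\ref{lem:converse} holds for distillation protocols.
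We absorb the $n$ copies into $\psi$.
Let $0\leq M\leq\id$ be the operator for which $\tr[M\xi_{AB}]$ is the overlap with $\Phi_K$ of the output on input $\xi_{AB}\otimes\Phi_L$.
A product input leads to an output of Schmidt number at most $L$, so $\bra{zz}M\ket{zz}\leq L/K$.

Let $P=\sum_z\ketbra{zz}$ and $\ket\varphi=PM\ket\psi=\sum_z\ket{zz}\ket{\varphi_z}$.
Then $\|\varphi\|\leq1$ and $\braket{\psi|\varphi}=1-\eps$.
The vector $\varphi_z$ is the partial inner product of $\psi$ with $M\ket{zz}$, and hence
\begin{equation}
\ketbra{\varphi_z}\leq\|M\ket{zz}\|^2\,\rho_C\leq\tfrac LK\,\rho_C\,.
\end{equation}
The marginal $\tilde\rho=\sum_z\ketbra z\otimes\ketbra{\varphi_z}$ of $\varphi$ therefore has the required properties.
\end{proof}

\subsection{The feedback bit cannot be dropped}
\begin{proposition}
\label{prop:oneway}
Suppose $\tr_C[(\id\otimes O)\rho_{AC}]=\ketbra a$ for some Hermitian $O$ on $C$ and some unit vector $\ket a$.
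Then every protocol for merging or distillation from $\psi^{\otimes n}$ with $K\geq2L$, in which only Alice sends messages, has error $\eps\geq\frac1{16}\|O\|_\infty^{-2n}$.
\end{proposition}

\begin{proof}
Let $N_j$ be the Kraus operators of Alice's instrument, with output system $D$ of dimension $K$.
Record $j$ in a register $Y$, and put
\begin{equation}
\omega_{YDC^n}=\sum_j\ketbra j\otimes N_j(\rho^{\otimes n}\otimes\pi_L)N_j^*\,,
\end{equation}
where $\pi_L$ is her half of $\Phi_L$.
Bob's decoding does not affect $\omega$, so Uhlmann's theorem gives a state $\xi_{YC^n}$ with $\|\omega-\pi_D\otimes\xi\|_1\leq2\sqrt\eps$.

Choose a projector $P_j$ of rank $L$ whose range contains that of $N_j(\ketbra a^{\otimes n}\otimes\pi_L)N_j^*$.
The observable $\sum_j\ketbra j\otimes(P_j-\frac LK\id)\otimes O^{\otimes n}$ has norm at most $\|O\|_\infty^n$.
Its expectation is $1-\frac LK\geq\frac12$ in $\omega$ and zero in $\pi_D\otimes\xi$.
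Thus $\frac12\leq2\sqrt\eps\,\|O\|_\infty^n$.
\end{proof}

For example, take the maximally correlated state with four equiprobable qubit states $u_z$ whose Bloch vectors $\vec n_z$ form a regular tetrahedron.
Here $R_\infty=H(A|C)=1$, which is the distillable entanglement.
By Theorem~\ref{thm:distill}, one bit of feedback achieves every smaller rate with zero error.
On the other hand, $O=\id+3\,\vec n_1\cdot(X,Y,Z)$, with $X,Y,Z$ the Pauli matrices, satisfies the hypothesis of Proposition~\ref{prop:oneway} and has norm $4$.
So a one-way protocol has error at least $16^{-n-1}$ even if it aims for a single ebit.

\subsection{Communication cost}
In the version of merging studied by Li and Yao~\cite{liyao}, the parties share an arbitrary entangled state and the cost is the number of qubits that Alice sends.
They found the reliability function below a critical cost.
We allow any number of rounds, with Alice sending at most $nQ$ qubits in total and with free backward communication, classical or quantum.
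The target is $\psi_{A'BC}^{\otimes n}$.

\begin{theorem}
\label{thm:comm}
For every finite-dimensional pure $\psi_{ABC}$ and every $Q>0$ with $2Q\neq\widetilde I_\infty(C{:}A)$, the reliability function of this task is
\begin{equation}
\label{eq:comm}
\sup_{s\geq0}\,s\big(2Q-\widetilde I_{1+s}(C{:}A)\big)\,.
\end{equation}
It is attained with one classical bit of backward communication.
\end{theorem}

\begin{proof}
For achievability, fix $s>0$ and a state $\tau_A>0$ attaining $\widetilde I_{1+s}(C{:}A)$.
Apply Lemma~\ref{lem:smooth} with $\tau^{\otimes n}$ and $\lambda=2^{2nQ}n^{-\gamma}$, where $\gamma$ is a large constant.
This gives $\rho'\leq\mu\,\tau^{\otimes n}\otimes\rho'_{C^n}$ with $\mu=4v\lambda$ and $v$ polynomial in $n$.
By perturbing, it suffices to merge a purification of $\rho'$ with arbitrarily small error and at most $nQ$ qubits.

We first flatten $\tau^{\otimes n}$, following the idea of~\cite{bcr}.
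It has polynomially many eigenvalues $\tau_t$, with multiplicities $d_t$.
Let $k_t=\lceil\log d_t\rceil$ and $k=\max_tk_t$.
Alice coherently makes two copies of the label $t$, and encodes the $t$th eigenspace in the first $k_t$ qubits of a $k$-qubit system $D$.
She sends one label to Bob.
Controlled on their labels, they turn each of her other $k-k_t$ qubits into half of an ebit.
With an embezzling state~\cite{vdh} this takes no communication and has arbitrarily small error.
Then she sends the other label.

Let $\rho'_t$ be the $t$th diagonal block of $\rho'$. The marginal on $DC^n$ is now
\begin{equation}
\sum_t\rho'_t\otimes(\id/2)^{\otimes(k-k_t)}\leq\mu\sum_t\tau_t2^{k_t-k}\,\id_D\otimes\rho'_{C^n}\leq2\mu\,2^{-k}\,\id_D\otimes\rho'_{C^n}\,,
\end{equation}
because $\sum_t\tau_td_t=1$. The marginal on $C^n$ is still $\rho'_{C^n}$.
Lemma~\ref{lem:exact}(a) merges this state exactly, with at most $\log(2\mu\Gamma)$ bits from Alice.
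Bob then holds a purification of $\rho'_{C^n}$, which he converts to the desired one.
By superdense coding the total cost is $\frac12\log\lambda+O(\log n)$ qubits, with a constant independent of $\gamma$.
This is at most $nQ$ for large $\gamma$.
So the exponent $s(2Q-\widetilde I_{1+s})$ is achievable for every $s>0$.

For the converse we may assume $2Q<\widetilde I_\infty(C{:}A)$, since otherwise \eqref{eq:comm} is infinite.
Dilate a protocol with error $\eps$ so that it consists of local unitaries and transmissions.
Its final state has squared overlap $1-\eps$ with $\psi^{\otimes n}_{A'BC}\otimes\xi$, for some pure state $\xi$ of the remaining systems.
Run the protocol backwards from the latter state, in which Alice is uncorrelated with $C^n$.

Undoing a message of Bob's removes a system from Alice.
Undoing a message $G$ of Alice's returns $G$ to her, and $\omega_{GX}\leq|G|^2\,\pi_G\otimes\omega_X$ for every state.
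Hence at the start of the protocol we obtain a state $\tilde\rho$ on $A^nC^n$ such that, for some state $\tau_{A^n}$,
\begin{equation}
\tilde\rho\leq2^{2nQ}\,\tau_{A^n}\otimes\rho_C^{\otimes n}\,,\qquad\tilde\rho_{C^n}=\rho_C^{\otimes n}\,,\qquad1-F(\rho^{\otimes n},\tilde\rho)^2\leq\eps\,.
\end{equation}
The theorem of Li and Yao on smoothing the max-information~\cite{liyao} implies that, under the first two conditions, $1-F(\rho^{\otimes n},\tilde\rho)^2$ decays with exponent at most \eqref{eq:comm}.
\end{proof}

\section{Discussion}
With interaction, the reliability function of state merging is given by one single-letter formula, from the Shannon limit all the way to the zero-error regime.
Whatever combinatorial difficulty lies beyond the critical rate is thus a feature of one-way communication, and a single returned bit removes it.

The protocol also has a reading in terms of privacy amplification, the starting point of~\cite{renes}.
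In Lemma~\ref{lem:exact}(b), the unitary $U$ permutes the computational basis up to phases.
Measuring $D$ therefore gives one of two fixed hash values of $z$.
The upper bound of~\cite{lyh} on the security exponent is then attained even at low rates, provided a party holding the purification publicly selects which of the two functions to use.

Several questions remain.
Our bounds do not determine the exponent at the threshold rate itself.
For states which are not maximally correlated, our protocol borrows entanglement, and we do not know whether the same distillation exponent can be reached without doing so.
Finally, the one-way problems, including privacy amplification without a helper, remain open in general beyond the critical rate.

\section*{Related work}
One-shot bounds on merging in terms of smooth entropies, with additive terms that grow as the error shrinks, appear in~\cite{berta,abjt}.
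Lemma~\ref{lem:converse} is a two-way counterpart of the converses given there.
The strong converse exponent of one-way merging, which concerns rates $R>H(A|C)$, was determined in~\cite{bcrt}.

\appendix
\section{Smoothing}
\label{app:smooth}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The first step is the pinching construction of~\cite{lyh}.
Let $\sigma=\tau_A\otimes\rho_C$, and let $\bar\rho$ be $\rho$ pinched in the eigenspaces of $\sigma$, so that $\rho\leq v\bar\rho$.
The pinching is an average of conjugations by $\sigma^{it}=\tau_A^{it}\otimes\rho_C^{it}$, and therefore $\tr_A\bar\rho=\rho_C$.
The operators $\bar\rho$ and $\sigma$ commute.
Let $P$ project onto their joint eigenspaces on which $\bar\rho\leq\lambda\sigma$, and let $P^\perp=\id-P$.
Define the state
\begin{equation}
\rho'=P\rho P+\frac{\tau_A}{\tr\tau_A}\otimes\Delta\,,\qquad\Delta=\tr_A[P^\perp\rho P^\perp]\,.
\end{equation}
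It is classical on $A$ if $\rho$ is and $\tau_A=\id_A$.

We have $P\rho P\leq vP\bar\rho P\leq v\lambda\sigma$ and $\Delta\leq v\tr_A\bar\rho=v\rho_C$.
Since $\lambda\geq1/\tr\tau_A$, it follows that $\rho'\leq2v\lambda\,\tau_A\otimes\rho_C$.
The second term of $\rho'$ keeps the marginal from becoming small:
\begin{equation}
\rho'_C=\tr_A[P\rho P+P^\perp\rho P^\perp]\geq\tfrac12\rho_C\,.
\end{equation}
These two inequalities give the first claim.
For the second, $F(\rho,\rho')\geq F(\rho,P\rho P)=1-\tr[P^\perp\bar\rho]$, and
\begin{equation}
\tr[P^\perp\bar\rho]\leq\lambda^{-s}\tr[\bar\rho^{1+s}\sigma^{-s}]\leq\lambda^{-s}\,\widetilde Q_{1+s}(\rho,\sigma)
\end{equation}
by the definition of $P$ and data processing.
\end{proof}

\section{Converse for interactive protocols}
\label{app:converse}
\begin{proof}[Proof of Lemma~\ref{lem:converse}]
For a unit vector $\chi$ on Alice's systems, Bob's systems and $C$, define
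\begin{equation}
g(\chi)=\max\big\{|\braket{\varphi|\chi}|:\ \|\varphi\|\leq1,\ \tr_{\mathrm{Bob}}\ketbra\varphi\leq\tfrac1K\,\id_{\mathrm{Alice}}\otimes\rho_C\big\}\,.
\end{equation}
Here $\rho_C$ is always the marginal of the original state.
Suppose one party measures with Kraus operators $N_j$, so that $N_j\chi=\sqrt{p_j}\,\chi_j$.
We claim that
\begin{equation}
\label{eq:monotone}
g(\chi)\geq\sum_jp_j\,g(\chi_j)\,.
\end{equation}
Let $\varphi_j$ be optimal for $\chi_j$, with phases chosen to make the overlaps nonnegative.
Using the isometry $V=\sum_j\ket j\otimes N_j$, set
\begin{equation}
\varphi=\sum_j\sqrt{p_j}\,N_j^*\varphi_j=V^*\sum_j\sqrt{p_j}\,\ket j\otimes\varphi_j\,.
\end{equation}
Then $\|\varphi\|\leq1$ and $\braket{\varphi|\chi}=\sum_jp_jg(\chi_j)$, so only the constraint on the marginal must be checked.

If Bob measured, then $V^*$ is a contraction on his side, and
\begin{equation}
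\tr_{\mathrm{Bob}}\ketbra\varphi\leq\sum_jp_j\tr_{\mathrm{Bob}}\ketbra{\varphi_j}\leq\tfrac1K\,\id\otimes\rho_C\,.
\end{equation}
If Alice measured, the Cauchy--Schwarz inequality gives $\ketbra\varphi\leq\sum_jN_j^*\ketbra{\varphi_j}N_j$, and so
\begin{equation}
\tr_{\mathrm{Bob}}\ketbra\varphi\leq\tfrac1K\sum_jN_j^*N_j\otimes\rho_C=\tfrac1K\,\id\otimes\rho_C\,.
\end{equation}
This proves \eqref{eq:monotone}.

Any LOCC protocol can be refined, without changing its average output, into a sequence of such measurements. Discarding a system is implemented by measuring it in a basis.
Let $\chi_j$ now denote the final states of the branches, and $p_j$ their probabilities.
The target $\psi\otimes\Phi_K$ has marginal $\frac1K\id\otimes\rho_C$, so it is admissible in the definition of $g(\chi_j)$.
Iterating \eqref{eq:monotone},
\begin{equation}
g(\psi\otimes\Phi_L)\geq\sum_jp_j\,|\braket{\psi\otimes\Phi_K|\chi_j}|\geq\sum_jp_j\,|\braket{\psi\otimes\Phi_K|\chi_j}|^2=1-\eps\,.
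\end{equation}
Take the optimal $\varphi$ for the initial state, and let $\tilde\rho$ be its marginal on $AC$.
Tracing out Alice's half of $\Phi_L$ gives $\tilde\rho\leq\frac LK\,\id_A\otimes\rho_C$, and monotonicity of the fidelity gives $F(\rho_{AC},\tilde\rho)\geq1-\eps$.
\end{proof}

\end{document}
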